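# SPDEs with space interactions and nowhere smooth population densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic heat equation with a space-mean growth term, the mean being taken over discs of radius $r$, in a smooth bounded convex planar domain $D$ with positively curved boundary. The density vanishes outside $D$, the initial density is nonnegative and nonzero, and the noise is linear and scalar. We show that the solution belongs to $H^s(D)$ for all $s<5$ and, for small $r$, not to $H^5_{\rm loc}(D)$. Our main result is a dichotomy. If $D$ has constant width, the solution is smooth outside finitely many curves. If $D$ does not have constant width, then for every sufficiently small $r$ and almost every time, the solution is not $C^\infty$ on any nonempty open subset of $D$. The principal eigenfunction is then nowhere smooth as well. This applies, for instance, to every non-circular ellipse.

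## 1 Introduction

This paper determines how much smoothness survives when the stochastic heat equation with space interactions of Agram, Hilbert, Makhlouf & Øksendal [1] is posed in a bounded convex habitat. The interaction is the disc average
$$G\varphi(x)=G_r\varphi(x)=\frac1{\pi r^2}\int_{|y|<r}\varphi(x+y)\,dy;\qquad x\in\mathbb R^2 .$$

**Example 1.1.** In the epidemic model of [1], with zero boundary values, the density of infected individuals solves
$$\begin{cases}dY=\big(\tfrac12\Delta Y+\alpha GY-uY\big)dt+\beta Y\,dB(t); & x\in D,\\ Y(0,x)=\xi(x); & x\in D,\\ Y(t,x)=0; & x\notin D.\end{cases}\tag{1.1}$$
Here $B$ is a Brownian motion and $u$ is the vaccination rate. The following assumptions are in force throughout.

- (a) $D\subset\mathbb R^2$ is bounded, open and convex, and $\partial D$ is $C^\infty$ with curvature $\kappa>0$.
- (b) $\alpha>0$, $\beta\in\mathbb R$, and $\xi\in L^2(D)$ is deterministic, nonnegative and nonzero.
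- (c) $u(t,x)=u_0(t)+c(x)$, where $u_0$ is bounded and predictable and $c\in C^\infty(\overline D)$ is deterministic. Both are real, and both may be zero.

In the whole space, Theorem 2.1 of [1] gives solutions in a class $\mathcal Y^{(T)}$ of fields that belong to every Sobolev space. Its authors expect the method to extend, and they use the same class to define admissible controls on domains. Smoothness across $\partial D$ is too much to ask for, so the natural question is the following.

**Problem 1.2.** Is $Y(t,\cdot)$ smooth in $D$, or at least in some open part of $D$?

For small $r$, we show that it is never smooth in all of $D$. Unless $D$ has constant width, it is smooth in no open part of $D$, for almost every $t$.

The mechanism is geometric. The operator $G$ carries the kink of $Y$ at $\partial D$ to the parallel curves at distances $r,2r,\dots$. Where such a curve crosses $\partial D$, it creates a point source of circular singularities. These circles cross $\partial D$ and create further sources. The main difficulty is that several singularities can reach the same point, so cancellation must be excluded without any genericity assumption. We do this by propagating *regularity* along chords.

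It is known that non-local terms can move singularities into the interior. For kernels of finite range, see Silling, Zimmermann & Abeyaratne [8] and Du & Yin [2, §2.3]. Ros-Oton & Valdinoci [7] construct a smooth non-convex domain in which a stable operator with singular kernel has a solution of limited interior regularity. The closest precedent is Skubachevskii's theory of differential-difference equations. There interior smoothness can fail [9], and with incommensurable shifts it can fail on a dense set; see [10], [11] and Ivanova [4]. In that theory the shifts are prescribed and enter the principal part. In (1.1) the non-local term is a smoothing convolution with a single length scale, and the dense set is generated by the shape of the domain. We know of no earlier nowhere-smoothness theorem for such equations, or of a connection with constant width.

Several ideas are borrowed. The spaces in Section 3 are the usual spaces of iterated, or coisotropic, regularity; see Hörmander [3, §18.2] and Melrose, Vasy & Wunsch [5]. Lemmas 4.2 and 4.3 form a $C^\infty$ analogue, for this equation, of Kashiwara's watermelon theorem [3, §9.6]. The expansion argument in Section 5 is in the spirit of Duminy's theorem on circle diffeomorphisms close to rotations [6].

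The paper is organised as follows:

- Section 2 finds the sharp Sobolev exponent (Theorem 2.1).
- Section 3 collects four lemmas on iterated regularity.
- Section 4 shows that regularity propagates between boundary points (Theorem 4.5), and that certain normal chords obstruct it (Theorem 4.6).
- Section 5 proves the dichotomy (Theorems 5.1 and 5.2).
- Section 6 returns to the vaccination model.

## 2 Solutions in a bounded domain, and the sharp exponent

We parametrise $\partial D$ by arclength, with unit tangent $T$ and inner normal $\nu$. Let $\rho$ be a smooth function that is positive in $D$, negative outside $\overline D$, and equal to the signed distance near $\partial D$. *Boundary coordinates* are $(y,\rho)$, where $y$ is the nearest boundary point. Their dual variables are $(\eta,\tau)$, and $\delta=\delta(\rho)$ is arclength measure on $\partial D$.

The inner normal at $y$ meets $\partial D$ again, transversally, at
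$$e(y)=y+\ell(y)\nu(y).$$
Thus $\ell$ and $e$ are smooth. We extend $c$ to a function in $C_0^\infty(\mathbb R^2)$.

We use the standard calculus of classical pseudodifferential operators (ΨDOs) in $x$; see [3, Ch. 18] and [12]. A *direction at $x$* is a pair $\gamma=(x,\omega)$ with $|\omega|=1$. Put
$$U=e^{ir\sqrt{-\Delta}},\qquad \Phi(x,\omega)=(x+r\omega,\omega).$$
By Egorov's theorem [12, Ch. VIII], if $Q$ is a ΨDO with principal symbol $q$, then $UQU^{-1}$ is, modulo a smoothing operator, a ΨDO with principal symbol $q\circ\Phi$. In particular, $Uw$ is microlocally $H^s$ at $\gamma$ if and only if $w$ is microlocally $H^s$ at $\Phi\gamma$.

The Fourier multiplier of $G$ is $2J_1(r|\zeta|)/(r|\zeta|)$. The asymptotic expansion of the Bessel function $J_1$ gives, modulo smoothing operators,
$$G=A_+U+A_-U^{-1},\tag{2.1}$$
where $A_\pm$ are elliptic Fourier multipliers of order $-3/2$. The same holds for $G_{nr}$, with $U^{\pm n}$ in place of $U^{\pm1}$.

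The operator $\mathcal A=\frac12\Delta+\alpha 1_DG-c$, with domain $H^2(D)\cap H^1_0(D)$, is self-adjoint and bounded above. By Itô's formula, the variational solution of (1.1) is
$$Y(t)=\exp\Big(\beta B(t)-\tfrac12\beta^2t-\int_0^tu_0(s)\,ds\Big)\,v(t),\qquad v(t)=e^{t\mathcal A}\xi .\tag{2.2}$$
It therefore suffices to study $v$, extended by zero. All statements about $Y$ refer to the version (2.2).

The map $t\mapsto v(t)$ is holomorphic in $\operatorname{Re}t>0$ with values in $H^2(D)\cap H_0^1(D)$, hence in $H^s(\mathbb R^2)$ for $s<3/2$. So $Gv$ takes values in $H^s(\mathbb R^2)$ for $s<3$. Two applications of elliptic regularity to $\frac12\Delta v=\partial_tv+cv-\alpha Gv$ show that $v$ is holomorphic with values in $H^s(D)$ for every $s<5$.

Since $G$ preserves positivity, $v(t)\ge e^{-t\|c\|_\infty}e^{t\Delta/2}\xi$, where $\Delta$ has Dirichlet conditions. By Hopf's lemma, the continuous function $N=\partial_\nu v$ is strictly positive on $(0,\infty)\times\partial D$. With $\mathcal L=\partial_t-\frac12\Delta+c$, we have in all of $\mathbb R^2$
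$$\mathcal Lv=\alpha1_DGv-\tfrac12N\delta .\tag{2.3}$$

Put $v_k=U^kv$ and $\mathcal L_k=U^k\mathcal LU^{-k}$ for $k\in\mathbb Z$. If $x+kr\omega\in D$, then, modulo terms that are smooth at $(x,\omega)$,
$$\mathcal L_kv_k=\alpha\,(A_+v_{k+1}+A_-v_{k-1}).\tag{2.4}$$

**Theorem 2.1.** *For all $r,t>0$ and $s<5$ we have $Y(t,\cdot)\in H^s(D)$. If $2r<\min\ell$, then for every $t>0$ and $y\in\partial D$, the function $Y(t,\cdot)$ is not $H^5$ in any neighbourhood of $y+r\nu(y)$.*

*Proof.* The first claim was shown above. Fix $t$, put $\gamma=(y,\nu(y))$, and suppose that the second claim fails. At $\gamma$ we then have $v_1\in H^5$ and $\partial_tv_1,v_2\in H^4$. By (2.4), $A_-v\in H^3$ at $\gamma$, so $v\in H^{3/2}$ at $\gamma$. By (2.3), $N\delta\in H^{-1/2}$ at $\gamma$. This is false, because
$$\iint_{|\eta|<\varepsilon\tau}|\widehat{\chi N}(\eta)|^2(1+\tau)^{-1}\,d\eta\,d\tau=\infty$$
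for every $\varepsilon>0$ and every cutoff $\chi\neq0$. $\square$

We shall need to avoid some degenerate boundary points. Define
$$C=\{y\in\partial D:\kappa(y)\ell(y)=1\},\qquad Z=e(C)\cup\partial C,$$
where $\partial C$ is the boundary of $C$ relative to $\partial D$. The set $Z$ does not depend on $r$.

**Lemma 2.2.**

1. *If $\ell'(y)\ne0$, then $y\notin C$, $e'(y)\neq0$, and $\nu(y)$ is not normal to $\partial D$ at $e(y)$.*
2. *$Z$ is closed and nowhere dense in $\partial D$.*
3. *If $z\in\partial D\setminus Z$ and $R>0$, the zeros of $\omega\mapsto\rho(z+R\omega)$ have order at most two.*
4. *If $y\in\partial D\setminus Z$, there is a smooth vector field $V_y$ near $e(y)$ with the following property. Near $(e(y),\pm\nu(y))$, the function $V_y(x)\cdot\omega$ has nonzero differential, and it vanishes exactly when the line $x+\mathbb R\omega$ is normal to $\partial D$ at a point near $y$. If $y\notin C$, then $V_y(e(y))=T(y)$.*

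*Proof.* The vector $e'=(1-\kappa\ell)T+\ell'\nu$ is tangent to $\partial D$ at $e(y)$, while $\nu(y)$ is not. Hence $\ell'=0$ and $e'=0$ on $C$. Part 1 follows from the formula for $e'$, and part 2 from Sard's theorem.

At a multiple zero in part 3, the point $y=z+R\omega$ satisfies $z=e(y)$ and $R=\ell(y)$. The second angular derivative is $R(1-\kappa(y)R)$, which is nonzero because $z\notin e(C)$.

For part 4, suppose first that $y\notin C$. The normals at points near $y$ then foliate a neighbourhood of $e(y)$, and we take the unit field orthogonal to them. Otherwise $y$ is interior to $C$. Then $e$ is constant near $y$, the normals are the lines through $e(y)$, and we take $V_y(x)=(x-e(y))^\perp$. $\square$

## 3 The non-local term and iterated regularity

Let $\mathcal H^s=C^\infty((0,\infty);H^s)$, and call an element of $\bigcup_s\mathcal H^s$ a *field*. Thus $v\in\mathcal H^1$. Estimates for fields are understood to hold for each time derivative, locally uniformly in $t$.

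We write $w\in\mathcal H^s(\gamma)$ if $Qw\in\mathcal H^s$ for some ΨDO $Q$ of order $0$ that is elliptic at $\gamma$. We put $\mathcal H^\infty(\gamma)=\bigcap_s\mathcal H^s(\gamma)$, where $Q$ may depend on $s$. Replacing $\gamma$ by a point $x$ means that the condition holds in every direction at $x$.

Let $f(x,\omega)$ be smooth and real near $\gamma$, and let $\mathsf f$ be a ΨDO of order $0$ with principal symbol $f$ there. Define
$$I^s_L(f;\gamma)=\{w:\ \mathsf f^{\,l}w\in\mathcal H^{s+l}(\gamma)\text{ for }0\le l\le L\},\qquad I^s_\infty=\bigcap_LI^s_L .$$
A vector field $V$ is identified with the function $V(x)\cdot\omega$. We write $f\sim g$ if $f$ and $g$ differ by a smooth nonvanishing factor. This holds when they have the same zero set and nonzero differentials.

These spaces have the following properties.

- **(I1)** A ΨDO of order $m$ maps $I_L^s$ into $I_L^{s-m}$, and $\partial_t$ preserves $I_L^s$.
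- **(I2)** $I_L^{s+1}\subset I^s_{L+1}$ and $I^s_L(f;\gamma)\subset I_L^s(fg;\gamma)$. If $f(\gamma)\ne0$, then $I^s_L=\mathcal H^{s+L}(\gamma)$.
- **(I3)** Let $P$ have order $M$, with principal symbol a nonzero constant times $f$ on unit covectors. Then $w\in I_L^s(f;\gamma)$ if and only if $P^lw\in\mathcal H^{s-(M-1)l}(\gamma)$ for $l\le L$.
- **(I4)** $U^kw\in I^s_L(f;\gamma)$ if and only if $w\in I^s_L(f\circ\Phi^{-k};\Phi^k\gamma)$.
- **(I5)** If $\mathcal L_kw\in I^s_L$, then $w\in I_L^{s+2}$.

Indeed, (I1) holds because each commutator with $\mathsf f$ lowers the order by one. Consequently, an operator of order $m$ whose principal symbol is divisible by $f$ maps $I_L^s$ into $I_{L-1}^{s-m+1}$. Induction on $L$ then gives (I2), (I3) and independence of the choice of $\mathsf f$. Property (I4) is Egorov's theorem. For (I5), every field lies in some $I_L^\sigma$. Ellipticity of $\Delta$ improves $\sigma$ to $\min(\sigma,s)+2$, and we iterate.

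Complex conjugation reverses directions, and $\overline{v_k}=v_{-k}$. So statements about $v_k$ at $(x,\omega)$ are equivalent to the reflected statements about $v_{-k}$ at $(x,-\omega)$.

**Lemma 3.1.** *Let $\gamma=(x,\omega)$, and suppose that $x+kr\omega\in D$ for $i<k<j$. If $v_i,v_j\in I_L^s(f;\gamma)$, then $v_k\in I^s_L(f;\gamma)$ for $i\le k\le j$.*

*Proof.* All these $v_k$ lie in some $I_L^\sigma$ with $\sigma\le s$. By (2.4) and (I5), we may replace $\sigma$ by $\min(\sigma+2,s)$. Repeat. $\square$

**Lemma 3.2.** *Let $\gamma$ be a direction at a boundary point, let $V$ be a smooth vector field, and put $X=\rho V$. If $Gv\in I^0_L(X;\gamma)$, then $v\in I^1_L(X;\gamma)$.*

*Proof.* Since $\rho\delta=0$, we have $N\delta\in I_L^{-1}(\rho;\gamma)\subset I_L^{-1}(X;\gamma)$. By (2.3) and (I5), it suffices to prove that $1_DGv\in I^0_L(X;\gamma)$.

Write $Gv=F_1+F_2$ with $F_1=QGv$. Here $Q$ has order $0$, is microlocally the identity near $\gamma$, and has microsupport so small that $X^lF_1\in\mathcal H^0$ for $l\le L$. The vector field $X$ vanishes on $\partial D$. Approximating $1_D$ by smooth functions of $\rho/\varepsilon$, we obtain $X^l(1_DF_1)=1_DX^lF_1\in\mathcal H^0$.

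For a suitable cutoff $\chi$, the function $\widehat{\chi F_2}$ decreases rapidly in an open cone $\Gamma$ containing the direction of $\gamma$. It is also integrable, since $F_2\in\mathcal H^{5/2}$. For $\zeta$ in a smaller cone and all $\zeta'$,
$$\langle\zeta\rangle^l\lesssim\langle\zeta-\zeta'\rangle^l\big(1+1_\Gamma(\zeta')\langle\zeta'\rangle^l\big).$$
Since $\rho^l1_D\in H^l(\mathbb R^2)$, Young's inequality gives $\rho^l1_DF_2\in\mathcal H^l(\gamma)$. Thus $1_DF_2\in I_L^0(\rho;\gamma)\subset I^0_L(X;\gamma)$. $\square$

Below, $\Pi_\lambda$, $\lambda=1,2,4,\dots$, are smooth Littlewood–Paley projections, and $\|\cdot\|$ is the $L^2$ norm.

**Lemma 3.3.** *Let $\gamma$ be a direction at a boundary point. If $W\in\mathcal H^s(\gamma)\cap I_\infty^\sigma(\rho;\gamma)$ for some $\sigma$, then $W\in I_\infty^{s-1}(\rho;\gamma)$.*

*Proof.* Fix $L$ and take $L'$ much larger. After microlocalising, we may assume in boundary coordinates that $W\in\mathcal H^s$ and $\rho^jW\in\mathcal H^{\sigma+j}$ for $j\le L'$. Then $\|\Pi_\lambda W\|\lesssim\lambda^{-s}$ and $\|\rho^{L'}\Pi_\lambda W\|\lesssim\lambda^{-\sigma-L'}$. For $j\le L$, Hölder's inequality gives
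$$\|\rho^j\Pi_\lambda W\|\lesssim\lambda^{-s-j+(s-\sigma)j/L'}\le\lambda^{-s-j+1/2}.$$
Multiplication by the coordinate $\rho$ does not enlarge Fourier supports. Summing over $\lambda$ gives $\rho^jW\in\mathcal H^{s-1+j}$. $\square$

Let $\gamma=(z,\omega)$, where $z\in\partial D$ and $\omega$ is not normal at $z$. We call a field $W$ *flat at $\gamma$* if, for all $m$ and $s$, there is a neighbourhood of $\gamma$ such that
$$(QW)|_{\partial D}\in\mathcal H^s$$
for every ΨDO $Q$ of order $m$ with microsupport in that neighbourhood. Flat fields form a vector space containing $\mathcal H^\infty(\gamma)$. This space is preserved by $\partial_t$ and by all ΨDOs.

**Lemma 3.4.** *Let $\gamma=(z,\omega)$ be as above, and let $V$ be transversal to $\partial D$ at $z$. If $W\in I^\sigma_\infty(V;\gamma)$ vanishes on one side of $\partial D$ near $z$, then $W$ is flat at $\gamma$.*

*Proof.* Choose coordinates $(y,\theta)$ in which $\partial D=\{\theta=0\}$, $V=\pm\partial_\theta$, and $W=0$ for $\theta<0$. Fix $k$. If $Q$ has order $m$ and sufficiently small microsupport, then $W_\lambda=\Pi_\lambda QW$ satisfies $\|\partial_\theta^kW_\lambda\|\lesssim\lambda^{m-\sigma}$.

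The kernel of $\Pi_\lambda Q$ decays rapidly, with all its derivatives, on the scale $1/\lambda$. Hence every derivative of $W_\lambda$ is $O(\lambda^{-\infty})$ in $L^2(dy)$ on the line $\theta=-\lambda^{-1/2}$. Taylor's formula, started from this line, gives
$$\|W_\lambda(\cdot,0)\|\lesssim\lambda^{m-\sigma-k/2+1/4}.$$
The function $W_\lambda(\cdot,0)$ has frequencies $O(\lambda)$. Take $k$ large and sum over $\lambda$. $\square$

## 4 The propagation problem

### 4.1 Quiet boundary points

**Definition 4.1.** A point $z\in\partial D$ is *quiet* if $v\in\mathcal H^\infty(z,\omega)$ for some $\omega$ that is not normal at $z$.

Put $p_0(x,\zeta)=\nabla\rho(x)^\perp\cdot\zeta$, so that $p_0\sim\eta$ in boundary coordinates. A *tangential polynomial* at $z$ is a real homogeneous polynomial $p(x,\zeta)$ in $\zeta$ that has smooth coefficients near $z$ and is divisible by $p_0$. We say that $z$ has *property* (R) if, for all such $p$ and all $L$,
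$$Gv\in I_L^0(p;z)\quad\Longrightarrow\quad v\in I_L^1(p;z).\tag{R}$$

We first reduce (R) to a statement on the boundary. Suppose that $Gv\in I^0_L(p;z)$, where $p$ has degree $M$. Let $P$ be a real differential operator with principal symbol $i^Mp$. Its order in $\partial_\rho$ is at most $M-1$. Fix $l\le L$ and put $m=(M-1)l$.

By (I3), near $z$ we can write $\alpha P^lGv=\sum_{|\mu|\le m}\partial^\mu F_\mu$ with real $F_\mu\in\mathcal H^0$. Put
$$R=\sum_{|\mu|\le m}\partial^\mu(1_DF_\mu)\in\mathcal H^{-m}.$$
By (2.3), $P^l\mathcal Lv-R$ is locally supported on $\partial D$. Hence, near $z$,
$$P^l\mathcal Lv=R+\sum_{j=0}^{m}g_j(t,y)\,\delta^{(j)}(\rho),\tag{4.1}$$
where the $g_j$ are real fields on $\partial D$.

To see that the sum stops at $m$, pair $P^l\mathcal Lv-R$ with a test function of $y$. Since $\mathcal Lv\in\mathcal H^{-1}$ and $P^l$ has order at most $m$ in $\partial_\rho$, the result is locally $H^{-m-1}$ in $\rho$. This excludes $\delta^{(j)}$ for $j>m$.

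For $0\le j\le m$, the Fourier transform gives
$$\|g\,\delta^{(j)}\|_{H^{-m-1}}=C_{j,m}\|g\|_{H^{j-m-1/2}}.\tag{4.2}$$
So (R) follows if we always have
$$g_j\in\mathcal H^{j-m-1/2}(z);\qquad 0\le j\le m.\tag{4.3}$$
Indeed, (4.3) gives $P^l\mathcal Lv\in\mathcal H^{-m-1}(z)$ for each $l\le L$, and (I3) and (I5) then apply.

**Lemma 4.2.** *Every quiet point has property (R).*

*Proof.* Let $\omega$ be as in Definition 4.1. The sum in (4.1) belongs to $\mathcal H^{-m}(z,\omega)$. For a cutoff $\chi(y)$ equal to $1$ near $z$, an interval $J$ and one choice of sign, it follows that
$$\int_{\pm\eta>1}\int_{\tau/\eta\in J}\Big|\sum_{j}\widehat{\chi g_j}(\eta)(i\tau)^j\Big|^2|\eta|^{-2m}\,d\tau\,d\eta<\infty .$$
All norms on polynomials of degree at most $m$ are equivalent. Therefore
$$\int_{\pm\eta>1}|\eta|^{2j-2m+1}|\widehat{\chi g_j}|^2\,d\eta<\infty.$$
Since $g_j$ is real, the other sign follows. This is stronger than (4.3). $\square$

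Let $z\in\partial D\setminus Z$. Call $\omega$ *resonant* at $z$ if $z+nr\omega\in\partial D$ for some integer $n\ge1$. By strict convexity, $n$ is unique. By Lemma 2.2(3), there are finitely many resonant directions.

For each of them, apply the Malgrange preparation theorem [3, Theorem 7.5.5] in the variable $\zeta\cdot\omega^\perp/\zeta\cdot\omega$. This gives a real homogeneous polynomial $p_\omega$, with smooth coefficients, such that
$$p_\omega\sim\rho\circ\Phi^n\ \text{ near }(z,\omega),\qquad p_\omega(z,\zeta)=(\zeta\cdot\omega^\perp)^d,\quad d\in\{1,2\}.$$
Define the tangential polynomial $p^z=p_0\prod_\omega p_\omega$, where the product is over the resonant directions.

**Lemma 4.3.** *If $z\in\partial D\setminus Z$ has property (R), then $v_k\in I^1_\infty(p^z;z)$ for all $k\in\mathbb Z$. In particular, $z$ is quiet.*

*Proof.* Write $p=p^z$. We prove by induction on $L$ that $v_k\in I_L^1(p;z)$ for all $k$. This holds for $L=0$. If it holds for $L$, then (2.1) gives
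$$U^kGv\in I_L^{5/2}(p;z)\subset I^0_{L+1}(p;z);\qquad k\in\mathbb Z.\tag{4.4}$$
By (R), $v_0\in I^1_{L+1}(p;z)$.

Fix $\gamma=(z,\omega)$. By conjugation, we may assume that $\omega$ is tangent or points inward. If $z+kr\omega\notin\overline D$, then $v_k\in\mathcal H^\infty(\gamma)$.

Suppose that $\omega$ is resonant, with $z+nr\omega\in\partial D$. Near $\Phi^n\gamma$ we have $p\circ\Phi^{-n}\sim\rho$ if $\omega\ne\nu(z)$. If $\omega=\nu(z)$, then $p\circ\Phi^{-n}\sim\rho V_z$ by Lemma 2.2(4). In both cases $p\circ\Phi^{-n}\sim\rho V$ for some vector field $V$. Now (4.4), (I4) and Lemma 3.2 give $v_n\in I^1_{L+1}(p;\gamma)$.

The remaining indices correspond to points of $D$, and Lemma 3.1 covers them. This completes the induction. Finally, $p(z,\omega)\ne0$ for all but finitely many $\omega$, so $z$ is quiet by (I2). $\square$

### 4.2 Propagation along chords

**Lemma 4.4.** *Let $z$ and $z+nr\omega$ be boundary points, where $n\ge1$ and $\omega$ is not normal at $z$. Put $\gamma=(z,\omega)$. Suppose that $v_0,v_1\in I^1_\infty(V;\gamma)$, where $V$ is transversal to $\partial D$ at $z$. Then $G_{nr}\Psi\mathcal Lv$ is flat at $\gamma$ for every differential operator $\Psi$ with coefficients in $C_0^\infty$.*

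*Proof.* The field $v_{-1}$ is smooth at $\gamma$, so $Gv\in I^1_\infty(V;\gamma)$. Now $v$ vanishes outside $\overline D$, and $\mathcal Lv-\alpha Gv$ vanishes in $D$. Both are flat by Lemma 3.4. Hence $Gv$ is flat, and so is $v_1$, by (2.1) and the ellipticity of $A_+$.

Equation (2.4), for $k=1,\dots,n-1$, shows successively that $v_2,\dots,v_n$ are flat. Thus $U^n\Psi\mathcal Lv=(U^n\Psi U^{-n})\mathcal L_nv_n$ is flat. The field $U^{-n}\Psi\mathcal Lv$ is smooth at $\gamma$, because $z-nr\omega\notin\overline D$. The claim follows from (2.1) for $G_{nr}$. $\square$

A chord is *oblique* if it is normal to $\partial D$ at neither end.

**Theorem 4.5 (Propagation).** *Let $z,z^*\in\partial D\setminus Z$ be the ends of an oblique chord whose length is a multiple of $r$. If $z$ is quiet, then so is $z^*$.*

*Proof.* Write $z^*=z+nr\omega$, $\gamma=(z,\omega)$ and $\gamma^*=(z^*,\omega)$. For $x$ near $z$, let $\psi(x)$ be the boundary point near $z^*$ at distance $nr$ from $x$. It is well defined because the chord is not normal at $z^*$. The level curves of $\psi$ are circular arcs. They cross $\partial D$ transversally because the chord is not normal at $z$.

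Thus $(\psi,\rho)$ are coordinates near $z$. Let $V=\partial_\rho$ in these coordinates. Comparing zero sets, we get
$$V\sim\rho\circ\Phi^n\sim p^z\quad\text{near }\gamma.$$
By Lemmas 4.2 and 4.3, all $v_k$ lie in $I^1_\infty(V;\gamma)$. So Lemma 4.4 applies, and by (I4) we also have $v\in I_\infty^1(\rho;\gamma^*)$.

By Lemma 4.3, it suffices to prove (4.3) at $z^*$. Take a decomposition (4.1) there. Multiply it by a cutoff $\chi$ of small support, equal to $1$ near $z^*$ and independent of $\rho$ near $\partial D$. Absorb $\chi$ into $R$ and the $g_j$.

The left side lies in $I_\infty^\sigma(\rho;\gamma^*)$ for some $\sigma$. So does the sum on the right, because $\rho^{m+1}$ annihilates it. Since $R\in\mathcal H^{-m}$, Lemma 3.3 gives $R\in I_\infty^{-m-1}(\rho;\gamma^*)$.

We use downward induction on $j$. Suppose that (4.3) holds for the indices above $j$. By (4.2),
$$R_j:=R+\sum_{i>j}g_i\delta^{(i)}\in I_\infty^{-m-1}(\rho;\gamma^*).$$
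Multiply the decomposition by $\rho^j$ and apply $G_{nr}$:
$$G_{nr}(\rho^j\chi P^l\mathcal Lv)=G_{nr}(\rho^jR_j)+(-1)^jj!\,G_{nr}(g_j\delta).\tag{4.5}$$
Put $s=j-m+\frac12$. The left side of (4.5) is flat at $\gamma$. The first term on the right, which we call $W$, belongs to $I^s_\infty(V;\gamma)$. This follows from (2.1) and (I4), since $R_j$ is supported in $\overline D$. The last term is explicit near $z$:
$$G_{nr}(g_j\delta)(x)=\frac1{\pi n^2r^2}\int_{|x-y|<nr}g_j(y)\,dy=h(\psi(x)),\qquad h'=\pm\frac{g_j}{\pi n^2r^2}.$$
This identity is clear for smooth $g_j$ and extends to distributions by density.

Let $(\eta,\tau)$ now denote the variables dual to $(\psi,\rho)$. Then $\gamma$ points along one half of the $\eta$-axis. Let $Q$ be multiplication by $\chi_1(\psi)\chi_2(\rho)$, followed by a Fourier multiplier $q(\eta,\tau)$ of order $0$. The cutoffs have small support and equal $1$ near $z$. The symbol $q$ is supported in a narrow cone about that half-axis, and it equals $1$ at high frequencies in a smaller cone.

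Both $QW$ and $\partial_\rho QW$ lie in $\mathcal H^s$. Moreover $\langle(\eta,\tau)\rangle\simeq\langle\eta\rangle$ on the cone, and
$$\Big|\int\widehat{QW}\,d\tau\Big|^2\le\pi\int(1+\tau^2)|\widehat{QW}|^2\,d\tau .$$
Hence $(QW)|_{\partial D}\in\mathcal H^s$. By (4.5), the trace of $Q(h\circ\psi)$ also lies in $\mathcal H^s$. Its Fourier transform is
$$\widehat{\chi_1h}(\eta)\cdot\frac1{2\pi}\int q(\eta,\tau)\widehat\chi_2(\tau)\,d\tau ,$$
and the second factor tends to $1$ along the half-axis. Since $h$ is real, $\chi_1h\in\mathcal H^s$. Therefore $g_j\in\mathcal H^{s-1}(z^*)$, which is (4.3). $\square$

### 4.3 Normal chords

**Theorem 4.6.** *Suppose that $\ell(y)=nr$ for an integer $n$, that $\ell'(y)\ne0$, and that neither $y$ nor $z=e(y)$ lies in $Z$. Then $y$ and $z$ are not both quiet.*

*Proof.* Suppose that they are. Put $\omega=-\nu(y)$, $\gamma=(z,\omega)$ and $V=V_y$. By Lemma 2.2, $\omega$ is not normal at $z$, and $V$ is transversal to $\partial D$ there.

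Let $p$ be $p^z$ with the factor $p_\omega$ replaced by $V(x)\cdot\zeta$. Let $\tilde p$ be $p^y$ with the factor $p_{\nu(y)}$ omitted. Near $(z,\pm\omega)$ we have $p\sim V$, and near $(y,\pm\omega)$ we have $\tilde p\sim p_0$. By Lemma 2.2(4),
$$p\sim\tilde p\circ\Phi^n\ \text{ near }\gamma,\qquad \tilde p\sim p\circ\Phi^n\ \text{ near }(y,-\omega).$$
Run the induction of Lemma 4.3 simultaneously for $(z,p)$ and $(y,\tilde p)$. Along the chord joining $y$ and $z$, property (R) at the far end replaces Lemma 3.2. Nothing changes in the other directions. We obtain $v_k\in I^1_\infty(V;\gamma)$ for all $k$.

Let $\chi$ be a real cutoff of small support, equal to $1$ near $y$. By Lemma 4.4, $G_{nr}(\chi\mathcal Lv)$ is flat at $\gamma$. Also $G_{nr}(\chi1_DGv)\in\mathcal H^{3/2}$. Fix $t>0$ and put $W=G_{nr}(\chi N\delta)$. By (2.3) and the trace theorem,
$$(QW)|_{\partial D}\in H^1$$
for some $Q$ of order $0$ that has small microsupport and is microlocally the identity near $\gamma$.

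By Lemma 2.2(3), we may assume that the circle of radius $nr$ about $z$ meets $\partial D\cap\operatorname{supp}\chi$ only at $y$. So $W$ is smooth in all directions at $z$ other than $\pm\omega$. Since $W$ is real, $W-QW-\overline{QW}$ is smooth near $z$. Thus the continuous function $W|_{\partial D}$ is $H^1$ near $z$. If $z(s)$ parametrises $\partial D$ by arclength with $z(0)=z$, it follows that
$$W(z(s))-W(z)=o(|s|^{1/2}).\tag{4.6}$$

Parametrise $\partial D$ near $y$ by $y(\sigma)$ in the same way. Then
$$|z(s)-y(\sigma)|^2-n^2r^2=as+b\sigma^2+O(s^2+|s\sigma|+|\sigma|^3).$$
Here $a\ne0$ because the chord is not normal at $z$, and $b=1-\kappa(y)\ell(y)\ne0$. For $s=0$, this expression has the sign of $b$ for all small $\sigma\neq0$. For small $s$ with $as/b<0$, it has the opposite sign exactly on an interval of length $(2+o(1))|as/b|^{1/2}$. Therefore, as $s\to0$ from this side,
$$|W(z(s))-W(z)|=\frac{2N(t,y)+o(1)}{\pi n^2r^2}\,\Big|\frac{as}b\Big|^{1/2}.$$
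Since $N(t,y)>0$, this contradicts (4.6). $\square$

## 5 Nowhere smoothness and constant width

The *width* of $D$ in a given direction is the distance between the two tangent lines perpendicular to that direction. At a critical point of the width, the chord joining the two points of tangency is normal at both ends. Hence $\ell$ takes both the largest and the smallest width as values. If the width is constant, every normal chord is normal at both ends.

**Theorem 5.1 (Nowhere smoothness).** *Assume (a)–(c), and suppose that $D$ does not have constant width. There is $r_0>0$, depending only on $D$, such that the following holds for every $0<r<r_0$. For all $t>0$ outside a deterministic Lebesgue null set, $Y(t,\cdot)$ is not $C^\infty$ on any nonempty open subset of $D$.*

*Proof.* **Step 0: the choice of $r_0$.** Since $D$ is not a disc and $Z$ is closed and nowhere dense, there is a closed arc $\Lambda\subset\partial D\setminus Z$ on which $\kappa'>0$. Let $\Lambda'$ be its open middle half. For all small $r$, the following hold.

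- (i) Every $x\in D$ lies at a distance in $r\mathbb N$ from some boundary point.
- (ii) Every boundary point is joined to a point of $\Lambda'$ by an oblique chord with length in $r\mathbb N$.
- (iii) Some $y$ satisfies the hypotheses of Theorem 4.6.

For (i), the oscillation of $|x-\cdot|$ on $\partial D$ is a continuous positive function of $x\in\overline D$. Take $r$ below its minimum.

For (ii), fix $z_0\in\partial D$. No subarc of $\Lambda'$ is circular, so $|z_0-\cdot|$ has nonzero derivative at some point of $\Lambda'\setminus\{z_0,e(z_0)\}$. The corresponding chord is oblique, and so are nearby chords. For all $z$ near $z_0$, the lengths of such chords from $z$ fill an interval of length bounded below. Compactness of $\partial D$ gives (ii).

For (iii), $\ell$ is not constant, and $e$ is a local diffeomorphism where $\ell'\ne0$. Choose an arc on which $\ell'\neq0$, such that both the arc and its image under $e$ avoid $Z$. For small $r$, the function $\ell$ takes a value in $r\mathbb N$ on this arc.

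Step 3 will impose one further smallness condition on $r$, again depending only on $D$.

It suffices to show that, for each disc $O\subset D$ in a countable base, the Borel set $E=\{t>0:v(t)\in C^\infty(O)\}$ is null. Suppose that it is not.

**Step 1: $v\in\mathcal H^\infty(x)$ for all $x\in O$.** Let $\chi\in C_0^\infty(O)$ with $0\le\chi\le1$, and let $\lambda_1$ be the largest eigenvalue of $\mathcal A$. For $\lambda\ge2$, the functions
$$h_\lambda(t)=\frac{1}{\log\lambda}\log\frac{\|e^{-\lambda_1t}\Pi_\lambda(\chi v(t))\|}{\|\xi\|}$$
are subharmonic and nonpositive in $\operatorname{Re}t>0$. They tend to $-\infty$ on $E$ as $\lambda\to\infty$.

The set $E$ has positive harmonic measure in the open first quadrant. By the Poisson inequality and Fatou's lemma, $h_\lambda\to-\infty$ throughout that quadrant. The submean inequality on discs, again with Fatou's lemma, makes the convergence locally uniform near the positive axis. So $\chi v$ is holomorphic there with values in every $H^s$.

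**Step 2: some arc is quiet.** By (i), there are $z\in\partial D$, $k\ge1$ and $\omega$ with $z+kr\omega\in O$. This condition is open in $(z,\omega)$. So there is an open arc in $\partial D\setminus Z$ such that each of its points $z$ admits such an $\omega$ that is neither normal nor resonant.

Put $\gamma=(z,\omega)$, and let $j>k$ be the first index with $z+jr\omega\notin D$. This point lies outside $\overline D$, so $v_k,v_j\in\mathcal H^\infty(\gamma)$. By Lemma 3.1 with $L=0$, also $v_{k+1}\in\mathcal H^\infty(\gamma)$. Since $A_-$ is elliptic, (2.4) gives successively $v_{k-1},\dots,v_0\in\mathcal H^\infty(\gamma)$. Thus $z$ is quiet.

**Step 3: every point of $\Lambda$ is quiet.** The ends of oblique chords of a fixed length are related by a local diffeomorphism. By Step 2, (ii) and Theorem 4.5, $\Lambda'$ therefore contains an open arc $J$ of quiet points.

Measure arclength $s$ from the midpoint of $\Lambda$. For small $h>0$, let $\phi_h(s)$ be the next boundary point at Euclidean distance $h$ from $s$. Short chords are oblique, and Taylor's formula gives
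$$\phi_h(s)=s+h+\tfrac1{24}\kappa(s)^2h^3+O(h^4)$$
in $C^1$. Consequently, also in $C^1$,
$$S(s):=\phi_r^{-1}\circ\phi_r^{-1}\circ\phi_{2r}(s)=s+\tfrac14\kappa(s)^2r^3+O(r^4).$$
For small $r$, we have on $\Lambda$
$$c_1r^3\le S(s)-s\le c_2r^3,\qquad S'\ge1+c_1r^3,\qquad(\phi_r^{-1})'\ge1-c_2r^3,$$
with positive constants depending only on $D$. By Theorem 4.5, the maps $S$ and $\phi_r^{\pm1}$ preserve quietness as long as all intermediate points lie in $\Lambda$.

Replace $J$ repeatedly by $S(J)$ if its left endpoint is at most $0$, and by $\phi_r^{-1}(J)$ otherwise. While $|J|\le2r$, all points involved remain in $\Lambda$. After finitely many moves the process runs in cycles. Each cycle consists of one application of $\phi_r^{-1}$ and at least $(2c_2r^2)^{-1}$ applications of $S$. It multiplies $|J|$ by at least
$$(1-c_2r^3)\Big(1+\frac{c_1r}{2c_2}\Big),$$
which exceeds $1$ for small $r$.

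So eventually $|J|>2r$, and $J$ contains an interval $[s,\phi_r(s)]$. Every point of $\Lambda$ can be reached from this interval by steps $\phi_r^{\pm1}$ within $\Lambda$.

**Step 4: conclusion.** By Step 3, (ii) and Theorem 4.5, every point of $\partial D\setminus Z$ is quiet. In view of (iii), this contradicts Theorem 4.6. $\square$

The condition on the width is necessary.

**Theorem 5.2 (Constant width).** *Assume (a)–(c), and suppose that $D$ has constant width $w$. For all $r,t>0$, the function $Y(t,\cdot)$ is $C^\infty$ in $D$ outside the finitely many parallel curves*
$$\Gamma_k=\{y+kr\nu(y):y\in\partial D\};\qquad 1\le k<w/r.$$

*Proof.* Let $y(\omega)$ be the boundary point with inner normal $\omega$, and put
$$f(x,\omega)=(x-y(\omega))\cdot\omega^\perp .$$
Then $df\ne0$ and $f\circ\Phi=f$. Every normal chord is normal at both ends. Hence $f$ and $p_0$ have the same zero set near each direction at a boundary point, and $f\sim p_0$ there.

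We claim that $v\in I^1_L(f;x)$ for all $x$ and $L$. This holds for $L=0$. If it holds for $L$, then (2.1), (I2) and (I4) give
$$F:=2(\partial_tv+cv-\alpha Gv)\in I^0_{L+1}(f;x)\quad\text{for all }x.$$
In $D$ we have $\Delta v=F$, so the claim for $L+1$ follows at interior points by ellipticity. It is trivial outside $\overline D$.

At $z\in\partial D$, (I3) gives $\partial_y^lF\in\mathcal H^0(z)$ for $l\le L+1$. The usual tangential difference quotient argument for the Dirichlet problem shows that $\partial_y^lv$ is locally $H^1$ up to the boundary, with zero trace. Thus $\partial_y^lv\in\mathcal H^1(z)$, and (I3) completes the induction.

Now let $x\in D\setminus\bigcup_k\Gamma_k$. If $f(x,\omega)\ne0$, then $v\in\mathcal H^\infty(x,\omega)$ by (I2). If $f(x,\omega)=0$, the line $x+\mathbb R\omega$ is normal to $\partial D$ at both intersections. So none of the points $x+kr\omega$, $k\in\mathbb Z$, lies on $\partial D$, and Lemma 3.1 gives the same conclusion. $\square$

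## 6 Application to the vaccination model

The operator $\mathcal A$ has compact resolvent, and its quadratic form does not decrease under $\varphi\mapsto|\varphi|$. Its largest eigenvalue $\lambda_1$ therefore has a nonnegative eigenfunction $\varphi$. For $\xi=\varphi$ we have $v(t)=e^{\lambda_1t}\varphi$, so there are no exceptional times in Theorem 5.1. Together with Theorem 2.1 and the Sobolev embedding, this gives the following.

**Corollary 6.1.** *Assume (a)–(c), let $D$ not have constant width, and let $0<r<r_0$. The principal Dirichlet eigenfunction $\varphi$ of $\frac12\Delta+\alpha G-c$ belongs to $C^3(\overline D)$, but it is not $C^\infty$ on any nonempty open subset of $D$. If $\xi=\varphi$, the same is true of $Y(t,\cdot)$ for every $t\ge0$.*

For example, take $u=0$ and $r$ small. In a disc, the density is smooth outside finitely many concentric circles, one of which may reduce to the centre. In a non-circular ellipse it is nowhere smooth at almost every time, even if $\xi\in C_0^\infty(D)$.

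**Remark 6.2.** By Theorem 2.1, when $2r<\min\ell$, no control of the form (c) gives a solution in the class $\mathcal Y^{(T)}$ of [1], even if the norms are taken only over $D$. Under the hypotheses of Theorem 5.1, restricting the norms to a smaller open set does not help. Admissibility for this model should therefore be defined with finite regularity.

**Remark 6.3.** The effect is pathwise, and it comes from the sharp edge of the averaging disc. If $G$ is replaced by convolution with a kernel in $C_0^\infty$, then $Gv$ is smooth and elliptic regularity gives $Y(t,\cdot)\in C^\infty(\overline D)$ for $t>0$. We have not determined whether the null set in Theorem 5.1 is always empty, or what replaces the dichotomy in higher dimensions.
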